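# The Variational Gaussian Process in High Dimensions: Polynomial Size, Global Optimization and the Optimal Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

The variational Gaussian process (VGP) was proposed as a variational family that grows to match any posterior. The original argument for this uses exponentially many variational data and does not address the bound that is optimized. We determine how large the family has to be. For every $d$-dimensional log-concave posterior with bounded condition number, $d^{O(1/\sqrt\varepsilon)}$ variational data bring the tractable auxiliary bound within $\varepsilon$ nats per latent variable of the log evidence. The inputs and kernel are fixed in advance, the bound is concave in the remaining parameters, and black box inference reaches this accuracy in polynomial time. The exponent is optimal: every parametric sampler built from arithmetic, comparisons and exponentials, however deep, needs size $d^{\Omega(1/\sqrt\varepsilon)}$. The same approximation rate holds with a fully factorized Gaussian auxiliary model, and polynomial size still suffices under a log-Sobolev inequality in place of log-concavity.

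## 1 Introduction

Variational inference replaces integration by optimization over a family of distributions, so its accuracy is limited by that family. Mean-field and Gaussian families are small and can be optimized reliably. On a posterior with $d$ latent variables, however, they can lose a constant number of nats per variable, even when the posterior is log-concave and well conditioned.

Tran, Ranganath and Blei (2016) introduced the VGP to remove this limit. It warps Gaussian noise through a Gaussian process conditioned on $m$ learned input-output pairs, the *variational data*. Their aim was a family whose accuracy improves efficiently with $m$. Their universality argument places the data on a grid with exponentially many points, and it concerns a KL divergence that cannot be evaluated. Their algorithm optimizes a looser auxiliary bound, whose local optima they leave as an open problem.

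We ask whether one nonparametric family can be small, accurate and globally optimizable in high dimensions. There are three main results.

1. **A polynomial-time approximation scheme.** A VGP with at most $(6kd)^k$ variational data has an auxiliary bound within $O(d/k^2)$ of the log evidence, for every well-conditioned log-concave posterior (Theorem 1). In our parameterization the bound is concave, and stochastic gradient ascent attains this accuracy (Theorem 3).

2. **A matching lower bound.** No parametric sampler of size $d^k$ has worst-case KL divergence of smaller order than $d/k^2$ (Theorem 2). Deep flows and neural samplers therefore improve on the VGP's exponent by at most a constant factor.

3. **Factorized auxiliary models suffice.** The same rate holds with the fully factorized Gaussian auxiliary model of Tran et al. For that objective, polynomial size also suffices for smooth posteriors satisfying a log-Sobolev inequality (Theorem 4).

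**Technical summary.** We read the latent input as the increments of a controlled random walk and use a Brownian bridge as the auxiliary model. The auxiliary bound then becomes a convex control problem. The main estimate is that the optimal control has second derivatives of total squared size $O(d)$. Its Hermite expansion can therefore be cut at degree $k$ at cost $O(d/k^2)$, and a Gaussian process with a long length scale reproduces the resulting polynomial.

For the lower bound, we perturb a Gaussian posterior by a random field that has bounded curvature and no short description. For factorized auxiliary models, we pass the latent input through a random code, which makes it recoverable from the sample.

## 2 Variational Gaussian process

### 2.1 Variational models

Let $\pi(z)=p(z\mid x)$ be a posterior on $\mathbb R^d$, and let $\gamma_c$ denote the standard normal law on $\mathbb R^c$ and its density. A VGP has variational data $(s_n,t_n)\in\mathbb R^c\times\mathbb R^d$, $n\le m$, and the kernel
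$$K(s,s')=\sigma^2\exp\Big(-\tfrac12\sum_{l\le c}\omega_l(s_l-s_l')^2\Big).$$
With a Gaussian mean-field layer, it draws
$$\xi\sim\gamma_c,\qquad f\mid\xi\sim\mathcal N(\mu(\xi),\nu(\xi)I),\qquad z\mid f\sim\mathcal N(f,\tau I).$$
Here $\mu(\xi)=K_{\xi s}K_{ss}^{-1}t$ and $\nu(\xi)=\sigma^2-K_{\xi s}K_{ss}^{-1}K_{s\xi}$ are the conditional mean and variance of the Gaussian process. The *size* of the VGP is $\max(m,c)$.

Given an auxiliary model $r(\xi,f\mid z)$, the objective (Tran et al., 2016, Appendix C) is
$$\widetilde{\mathcal L}=\mathbb E_q\big[\log p(x,z)+\log r(\xi,f\mid z)-\log q(\xi,f,z)\big].$$
Its distance from the log evidence is
$$\operatorname{gap}=\log p(x)-\widetilde{\mathcal L}=\operatorname{KL}\big(q(\xi,f,z)\,\|\,\pi(z)r(\xi,f\mid z)\big)\ge\operatorname{KL}(q(z)\,\|\,\pi).$$
Our upper bounds are on the gap. Our lower bound is on the smaller, marginal divergence.

### 2.2 Posteriors and accuracy

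Write $V(z)=-\log p(x,z)$. For $\kappa>1$, let $\mathcal P_{d,\kappa}$ contain the posteriors for which $\nabla V$ is Lipschitz and
$$I\preceq\nabla^2V\preceq\kappa I\ \text{ a.e.},\qquad|\nabla V(0)|\le\sqrt d.$$
Any log-concave posterior with condition number $\kappa$ takes this form after scaling and centering near its mode. We assume no sparsity, factorization or higher smoothness. Put $\lambda=\kappa-1$.

We measure the gap in nats per latent variable. A gap of $\varepsilon d$ gives $W_2^2(q,\pi)\le2\varepsilon d$ by Talagrand's inequality. Samples can then be coupled to exact posterior samples with mean squared error $2\varepsilon$ per coordinate.

Classical families fail at this scale. For even $d$, take a Gaussian posterior whose precision has $2\times2$ blocks with eigenvalues $1,\kappa$ along $(1,\pm1)$. Every product distribution has divergence at least $\frac d4\log\frac{(1+\kappa)^2}{4\kappa}$. Likewise, every Gaussian has divergence $\Omega(d)$ from the $d$-fold product of a fixed non-Gaussian member of $\mathcal P_{1,\kappa}$. Mixing $m$ components gains at most $\log m$ (Jaakkola and Jordan, 1998), so mixtures of either kind need $e^{\Omega(d)}$ components.

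### 2.3 Efficient approximation theorem

Tran et al. describe a mixture of mean-field distributions as a VGP without a kernel. A mixture selects one of its $m$ targets, whereas a kernel combines them. With a long length scale, about $d^k$ targets determine a polynomial map of degree $k$. The next theorem shows that the degree needed does not grow with the dimension.

**Theorem 1 (Efficient approximation).** *Let $d\ge1$, $\kappa>1$, and let $k\ge\kappa$ be an integer. Set*
$$c=k^2d,\qquad m=\binom{c+k}{k}\le(6kd)^k.$$
*There are inputs $s_1,\dots,s_m$ and hyperparameters, depending only on $(d,k,\kappa)$, such that every posterior in $\mathcal P_{d,\kappa}$ admits targets and an auxiliary model of the explicit form (2) with*
$$\operatorname{gap}\le\frac{24\lambda^2d}{k^2}.$$

See Appendix A for the proof. The theorem is non-asymptotic. For example, a *total* gap of any fixed size needs only $\exp(\widetilde O(\kappa\sqrt d))$ variational data.

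### 2.4 Optimality theorem

A *parametric sampler of size $N$* is a family of laws of $\Psi(\vartheta,\zeta)\in\mathbb R^d$, where $\zeta$ is noise with a fixed law and $\vartheta$ consists of at most $N$ real parameters. We require that each test "$\Psi_i(\vartheta,\zeta)\le y$" can be decided with at most $N$ arithmetic operations, comparisons and exponentiations.

The parameters may have any magnitude and precision and may depend on the posterior in any way. The sampler may not query $V$ while sampling. The definition covers networks and flows built from ReLU, sigmoid, softmax and affine coupling layers. It also covers VGPs, with $N$ polynomial in $m,c,d$: in $z_i=\mu_i+\sqrt{\nu+\tau}\,\zeta_i$, the square root can be removed from the test by squaring.

**Theorem 2 (Optimality).** *There is an absolute constant $C$ with the following property. Fix $\kappa>1$ and an integer $k\ge1$, and let $d\ge d_0(k,\kappa)$. For every parametric sampler $\mathcal Q$ of size at most $d^k$, some $\pi\in\mathcal P_{d,\kappa}$ satisfies*
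$$\inf_{q\in\mathcal Q}\operatorname{KL}(q\,\|\,\pi)\ge\frac{\min(\lambda,1)^2\,d}{Ck^2}.$$

See Appendix B for the proof. The two theorems determine the required size.

**Corollary.** *Fix $\kappa>1$. For all sufficiently small $\varepsilon$ and all $d\ge d_0(\varepsilon,\kappa)$, the least size at which VGPs achieve a gap of $\varepsilon d$ throughout $\mathcal P_{d,\kappa}$ is $d^{\Theta(1/\sqrt\varepsilon)}$. The implied constants depend only on $\kappa$.*

## 3 Black box inference

We now describe the family behind Theorem 1 and show how to optimize it.

### 3.1 Variational objective

Put $J=k^2+1$ and $h=\tau=1/J$. Split the latent input into blocks $\xi_1,\dots,\xi_{J-1}\in\mathbb R^d$, and write the mean-field layer as $z=f+\sqrt h\,\xi_J$.

A *drift* is a list $v=(v_1,\dots,v_J)$ in which $v_j$ is a square-integrable $\mathbb R^d$-valued function of $\xi_1,\dots,\xi_{j-1}$. Drifts form a Hilbert space $\mathcal A$ with $\|v\|^2=h\sum_j\mathbb E|v_j|^2$. Let $\mathcal A_k$ be the subspace in which each $v_j$ is a polynomial of degree at most $k$. A drift defines a path
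$$X_0=0,\qquad X_j=X_{j-1}+hv_j+\sqrt h\,\xi_j.\tag{1}$$

A single $v\in\mathcal A_k$ parameterizes both $q$ and $r$. The variational inputs are the lattice points $\{s\in\mathbb N_0^c:\sum_ls_l\le k\}$. The targets are the values at these inputs of the polynomial
$$P_v(\xi)=X_{J-1}+hv_J.$$
All kernel weights equal $\omega$, and both $\omega$ and $\sigma$ are small. The auxiliary model has $r(f\mid\xi,z)=q(f\mid\xi)$ and
$$r(\xi\mid z)=\prod_{j<J}\mathcal N\Big(\xi_j;\ \sqrt h\Big(\frac{z-X_{j-1}}{1-(j-1)h}-v_j\Big),\ \frac{J-j}{J-j+1}I\Big).\tag{2}$$

Under (2), the path $X_1,\dots,X_{J-1}$ is a Brownian bridge from $0$ to $z$. Hence
$$r(\xi\mid z)=\frac{\mathcal N(z;X_{J-1},hI)}{\gamma_d(z)}\prod_{j<J}\gamma_d(\xi_j+\sqrt h\,v_j).$$
Let $U=V+\log\gamma_d$, so that $0\preceq\nabla^2U\preceq\lambda I$ and $\int e^{-U}d\gamma_d=p(x)$. Let $e=f-P_v(\xi)$, so that $z=X_J+e$. Substitute into $\widetilde{\mathcal L}$. The cross terms vanish because $\xi_j$ is independent of $v_j$ and $\xi_J$ is independent of $(v_J,e)$. This leaves
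$$\widetilde{\mathcal L}(v)=-\mathbb E\Big[U(X_J+e)+\frac h2\sum_{j<J}|v_j|^2+\frac1{2h}|hv_J+e|^2\Big].\tag{3}$$
When $e=0$, this is $-F(v)$, where
$$F(v)=\mathbb E\,U(X_J)+\tfrac12\|v\|^2.$$

### 3.2 Stochastic optimization

**Algorithm 1.** Represent $v\in\mathcal A_k$ in an orthonormal Hermite basis and start at $v=0$. Repeat $N$ times:

1. Draw the noise variables of the VGP.
2. Take a constant-size ascent step along the reparameterization gradient of (3).
3. Project onto the ball $\|v\|\le\kappa\sqrt d$.

Return the average iterate.

**Theorem 3 (Global optimization).** *In the setting of Theorem 1, $\widetilde{\mathcal L}$ is concave on $\mathcal A_k$, so every local maximum is global. With hyperparameters and a step size that do not depend on the posterior, Algorithm 1 satisfies*
$$\mathbb E[\operatorname{gap}]\le\Big(\frac{24\lambda^2}{k^2}+C\,3^k\kappa^3\sqrt{\frac mN}\Big)d,$$
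*where $C$ is an absolute constant.*

See Appendix C for the proof.

### 3.3 Computational and storage complexity

The two models share at most $Jdm$ parameters. Each iteration uses one evaluation of $\nabla_z\log p(x,z)$ and a number of real arithmetic operations polynomial in $m$ and $d$. Sampling from the fitted VGP needs no further access to the model.

For $\varepsilon\le1$, take $k=\lceil7\kappa/\sqrt\varepsilon\rceil$ and $N=O(9^k\kappa^6m/\varepsilon^2)$. The expected gap is then at most $\varepsilon d$. For fixed $\kappa$ and $\varepsilon$, time and storage are $d^{O(\kappa/\sqrt\varepsilon)}$.

### 3.4 Fully factorized auxiliary models

The model (2) is autoregressive across blocks. Tran et al. instead take $r(\xi,f\mid z)$ to be a Gaussian with diagonal covariance, whose parameters are functions of $z$. This ignores the dependence among latent inputs given $z$. That dependence costs little if the input has dimension $o(d)$ and $z$ nearly determines it, and a random code arranges both.

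**Theorem 4 (Factorized auxiliary models).** *Fix $\kappa>1$. The following hold for all sufficiently large $d$, with $c\le d$ and a fully factorized Gaussian auxiliary model.*

*(a) Fix an integer $k\ge\kappa$. Every posterior in $\mathcal P_{d,\kappa}$ admits a VGP with $m\le d^{k+1}$ and gap at most $25\lambda^2d/k^2$.*

*(b) Fix $\varepsilon>0$. Suppose that $V\in C^2$, $-\kappa I\preceq\nabla^2V\preceq\kappa I$, $|\nabla V(0)|\le\sqrt d$, and*
$$\operatorname{KL}(\rho\,\|\,\pi)\le\tfrac12\mathbb E_\rho|\nabla\log(\rho/\pi)|^2\quad\text{for all }\rho.$$
*Then some VGP with $m\le d^{C(\kappa,\varepsilon)}$ has gap at most $\varepsilon d$.*

See Appendix D for the proof. Part (b) allows multimodal posteriors. Theorem 4 is an existence result: it bounds the number of variational data, but not the cost of computing the parameters of $r$ from $z$.

## 4 Related work

The auxiliary bound is due to Agakov and Barber (2004) and was developed for hierarchical variational models by Ranganath et al. (2016). Plummer et al. (2021) give statistical guarantees for a related Gaussian process family in fixed dimension. Dai and Wipf (2019) prove tightness for Gaussian auto-encoders without bounding their size. Rates for polynomial transport maps either degrade with dimension or assume anisotropic smoothness (Zech and Marzouk, 2022).

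For log-concave posteriors, optimization is well understood over Gaussian families (Challis and Barber, 2013; Lambert et al., 2022; Park et al., 2026) and product families (Jiang et al., 2024). These results find the best member of a family whose own error can be $\Omega(d)$. Mean-field error is $o(d)$ under additional weak-dependence conditions (Lacker et al., 2024). To our knowledge, Theorems 1–3 are the first to give arbitrary accuracy per dimension with a polynomial-size variational family, together with the optimal exponent.

The functional $F$ discretizes the control formula of Boué and Dupuis (1998), whose optimizer is Föllmer's drift (see Lehec, 2013). Tzen and Raginsky (2019) and Zhang and Chen (2022) parameterize this drift by neural networks. The size bounds of the former assume that a small network approximates the target's density ratio. Barashkov and Gubinelli (2023) exploit convexity of the control problem in field theory, and Mikulincer and Shenfeld (2024) prove the first-derivative contraction in continuous time. Our Lemma 2 adds a second-derivative bound, using a discrete form of the familiar martingale identity for Hessians along this process.

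The closest work on size is by Bizeul and Klartag (2025). They show that Lipschitz functions on Gaussian space have metric entropy $d^{\Theta(1/\varepsilon^2)}$, with the upper bound coming from Hermite truncation. We use truncation in the same spirit. Our problem concerns distributions in KL divergence and requires hard instances with globally bounded Hessians.

The polynomial limit of flat kernels is due to Driscoll and Fornberg (2002). Appendix D combines Shannon's random coding argument with the features of Rahimi and Recht (2007), and uses entropy continuity in the manner of Polyanskiy and Wu (2016).

## 5 Discussion

On well-conditioned log-concave posteriors, a VGP of polynomial size $m$ has worst-case error per latent variable of order $(\log d/\log m)^2$. Black box inference attains this rate, and no parametric sampler improves its order.

The results are theoretical, and several limits remain. The exponent is large at high accuracy, although Theorem 2 shows that this is unavoidable without further structure. We count real arithmetic operations and do not analyze the conditioning of the kernel matrix. Concavity holds for fixed inputs and the tied auxiliary model (2), and we make no claim about jointly learned inputs. The dependence on $\kappa$ is sharp for $\kappa\le2$ and open for large $\kappa$. It is also open whether Theorem 4 can be made algorithmic.

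## Appendix A. Proof of Theorem 1

In all appendices, $|\cdot|$ is the Euclidean or Hilbert–Schmidt norm. For a function $g$ of a standard normal vector, $g_n$ is its Hermite component of degree $n$, and $\Pi_kg=\sum_{n\le k}g_n$. We use
$$\mathbb E|Dg|^2=\sum_nn\,\mathbb E|g_n|^2,\qquad\mathbb E|D^2g|^2=\sum_nn(n-1)\,\mathbb E|g_n|^2.\tag{4}$$
We also use the Bakry–Émery inequality: if $-\nabla^2\log\rho'\succeq\alpha I$, then
$$\operatorname{KL}(\rho\,\|\,\rho')\le\frac1{2\alpha}\mathbb E_\rho|\nabla\log(\rho/\rho')|^2.\tag{5}$$

### A.1 The optimal drift

Let $a_j=1/\lambda+(J-j)h$. Since $k\ge\kappa$, every $a_j\ge h$. Starting from $U_J=U$, and with $\zeta\sim\gamma_d$, define
$$W_j(y)=\mathbb E\,U_j(y+\sqrt h\,\zeta),\qquad U_{j-1}(y)=\min_{y'}\Big\{W_j(y')+\frac{|y'-y|^2}{2h}\Big\}.$$

Suppose $0\preceq\nabla^2U_j\preceq I/a_j$. Then $W_j$ obeys the same bounds and is smooth, with bounded derivatives of each order at least two. The minimizer solves $y'+h\nabla W_j(y')=y$, and $\nabla U_{j-1}(y)=\nabla W_j(y')$. Differentiating gives
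$$\nabla^2U_{j-1}(y)=H(I+hH)^{-1},\qquad H=\nabla^2W_j(y').\tag{6}$$
By induction, $0\preceq\nabla^2U_j\preceq I/a_j$ for all $j$.

Define $v^*$ recursively by letting $Y_j=X_{j-1}+hv_j^*$ be the minimizer at $y=X_{j-1}$. Every drift satisfies
$$\mathbb E\big[\tfrac h2|v_j|^2+U_j(X_j)\big]\ge\mathbb E\,U_{j-1}(X_{j-1}),$$
with equality for $v^*$. So $v^*$ minimizes $F$ on $\mathcal A$, and $F(v^*)=U_0(0)$. Since $F$ is 1-strongly convex,
$$\|v^*\|\le\|\nabla F(0)\|\le(\mathbb E|\nabla U(\zeta)|^2)^{1/2}\le\kappa\sqrt d.\tag{7}$$

**Lemma 1.** $F(v^*)+\log p(x)\le\lambda^2hd/2$.

*Proof.* Fix $y$ and its minimizer $y'$. Let $\rho=\mathcal N(y',hI)$ and $\rho'\propto e^{-U_j}\mathcal N(y,hI)$. Direct calculation gives
$$\operatorname{KL}(\rho\,\|\,\rho')=U_{j-1}(y)+\log\mathbb E\,e^{-U_j(y+\sqrt h\zeta)}.$$
The equation for $y'$ gives $\nabla\log(\rho/\rho')=\nabla U_j-\mathbb E_\rho\nabla U_j$. By (5) and the Gaussian Poincaré inequality, the divergence is at most $\frac h2\cdot h\lambda^2d$. Thus
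$$\mathbb E\,e^{-U_j(y+\sqrt h\zeta)}\le e^{\lambda^2h^2d/2}e^{-U_{j-1}(y)}.$$
Iterating $J$ times yields $p(x)\le e^{\lambda^2hd/2}e^{-U_0(0)}$. ∎

### A.2 Second derivatives

**Lemma 2.** *Let $D$ denote differentiation in $(\xi_1,\dots,\xi_J)$. Along the optimal path, $\|DY_j\|_{\rm op}\le1$, and*
$$h\sum_j\mathbb E|D^2v_j^*|^2\le21\lambda^2d,\qquad\mathbb E|D^2X_J|^2\le25\lambda d.$$

*Proof.* Put $H_j=\nabla^2W_j(Y_j)$, $R_j=(I+hH_j)^{-1}$ and $T_j^2=\mathbb E|\nabla^3W_j(Y_j)|^2$.

We first bound the $T_j$. Gaussian integration by parts gives
$$\sqrt h\,\partial_l\nabla^2W_j(y)=\mathbb E[\zeta_l\nabla^2U_j(y+\sqrt h\zeta)].$$
Bessel's inequality for the orthonormal functions $1,\zeta_1,\dots,\zeta_d$ therefore implies
$$\mathbb E|H_j|^2+hT_j^2\le\mathbb E|\nabla^2U_j(X_j)|^2.$$
By (6), $|\nabla^2U_{j-1}(X_{j-1})|\le|H_j|$. The inequalities telescope, so
$$h\sum_{i\le j}T_i^2\le d/a_j^2.\tag{8}$$

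Group the indices $i\le j$ according to $a_i\in[b,2b)$, where $b=2^la_j$ and $l\ge0$. Each group has at most $2b/h$ members. By (8) and Cauchy–Schwarz, it contributes at most $\sqrt{2d/b}$ to $h\sum_iT_i$. Summing over $l$ gives
$$h\sum_{i\le j}T_i\le5\sqrt{d/a_j}.\tag{9}$$

Now differentiate $Y_j+h\nabla W_j(Y_j)=X_{j-1}$ to get $DY_j=R_jDX_{j-1}$. The matrix $R_j$ is a contraction, and $Y_j$ does not depend on $\xi_j$. Hence $\|DX_j\|_{\rm op}^2\le\|DX_{j-1}\|_{\rm op}^2+h$, which proves $\|DY_j\|_{\rm op}\le1$.

Let $Q_j=\nabla^3W_j(Y_j)[DY_j,DY_j]$, so that $\|Q_j\|_{L^2}\le T_j$. A second differentiation gives
$$D^2X_j=R_j(D^2X_{j-1}-hQ_j),\qquad D^2v_j^*=-H_jR_jD^2X_{j-1}-R_jQ_j.$$
The first identity and (9) give $\|D^2X_j\|_{L^2}\le5\sqrt{d/a_j}$. At $j=J$ this is the claimed bound on $X_J$.

Since $\|H_jR_j\|_{\rm op}\le1/a_{j-1}$, the second identity gives $\|D^2v_j^*\|_{L^2}\le5\sqrt d\,a_{j-1}^{-3/2}+T_j$. Also $h\sum_ja_{j-1}^{-3}\le\int_{1/\lambda}^\infty a^{-3}da=\lambda^2/2$. Minkowski's inequality and (8) now bound $h\sum_j\mathbb E|D^2v_j^*|^2$ by $(5/\sqrt2+1)^2\lambda^2d\le21\lambda^2d$. ∎

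Let $\hat v=\Pi_kv^*$. Truncation preserves the set of variables on which a function depends, so $\hat v\in\mathcal A_k$. By (1), its endpoint is $\Pi_kX_J$. Because $\nabla F(v^*)=0$ and $\nabla^2U\preceq\lambda I$,
$$F(\hat v)-F(v^*)\le\tfrac12\|\hat v-v^*\|^2+\tfrac\lambda2\mathbb E|\Pi_kX_J-X_J|^2\le\frac{23\lambda^2d}{k^2}.$$
The last step uses (4) and Lemma 2. Adding Lemma 1,
$$F(\hat v)+\log p(x)\le23.5\,\lambda^2d/k^2.\tag{10}$$

### A.3 From polynomials to the Gaussian process

**Lemma 3.** *As $\omega,\sigma\to0$, the error $e$ and its derivative in $v$ tend to zero in $L^4$, uniformly on bounded subsets of $\mathcal A_k$.*

*Proof.* Index the scalar coordinates of $\xi$ by $l\le c$. For lattice inputs, the functions $K(\cdot,s)$ span the same space as
$$e^{-\omega|\xi|^2/2}\prod_l\Big(\frac{e^{\omega\xi_l}-1}{\omega}\Big)^{s_l},\qquad\sum_ls_l\le k.$$
These converge to the monomials $\xi^s$, pointwise and in $L^4(\gamma_c)$. Polynomial interpolation on the lattice is unique, because the basis $\prod_l\binom{\xi_l}{s_l}$ has a unit triangular interpolation matrix. So the kernel interpolant of each polynomial of degree at most $k$ converges to that polynomial in $L^4$. The space of such polynomials is finite-dimensional, and $P_v$ is affine in $v$. Finally, $\nu\le\sigma^2$ and $\nu$ does not depend on $v$. ∎

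Since $|\nabla U(y)|\le\sqrt d+\lambda|y|$, Lemma 3 and (3) show that $\widetilde{\mathcal L}\to-F$ uniformly over $\|v\|\le\kappa\sqrt d$ and over $\mathcal P_{d,\kappa}$. Choose $\omega,\sigma$ so that the difference is at most $\lambda^2d/(2k^2)$. By (7), $\hat v$ lies in this ball, and (10) proves Theorem 1. ∎

## Appendix B. Proof of Theorem 2

Here $k,\kappa$ are fixed and $d\to\infty$. Write $\gamma=\gamma_d$.

### B.1 Samplers have short descriptions

Call $\psi$ a *test function* if it is 1-Lipschitz, is bounded by 1, and vanishes outside $(-2d,2d)^d$. Put $k'=4k+6$.

**Lemma 4.** *For large $d$, the family $\mathcal Q$ can be covered by at most $\exp(d^{k'})$ classes such that $|\mathbb E_q\psi-\mathbb E_{q'}\psi|\le d^{-2}$ whenever $q,q'$ share a class and $\psi$ is a test function.*

*Proof.* We use two published facts.

- A class of indicators with $N$ real parameters, computed by $N$ of the allowed operations, has VC dimension $O(N^4)$. This is the Karpinski–Macintyre bound (Anthony and Bartlett, 1999, Theorem 8.14).
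- Under any probability measure, a class of VC dimension $D\ge1$ has an $L^1$ cover of radius $\delta\le1/2$ and log-size $O(D\log(1/\delta))$ (Haussler, 1995).

Consider the $O(d^5)$ tests $\Psi_i\le y$ with $y$ in the grid of mesh $d^{-3}$ on $[-2d,2d]$. Cover each at radius $d^{-8}$, and classify parameters by their tuple of cover elements. The logarithm of the number of classes is $O(d^{4k+5}\log d)$.

Run two samplers of the same class on the same noise. They agree on all tests with probability $1-O(d^{-3})$. In that event their outputs are within $d^{-5/2}$ of each other, or both lie outside the open cube. ∎

### B.2 Perturbations of a Gaussian

Let $\mathcal H$ be the Gaussian Sobolev space modulo constants, with $\|u\|^2=\mathbb E_\gamma|\nabla u|^2$. Define
$$\mathcal C=\{u:\ \mathbb E_\gamma u=0,\ \operatorname{Lip}(\nabla u)\le1,\ |\nabla u(0)|\le2\sqrt d\}.$$
Members of $\mathcal C$ satisfy $\|u\|^2\le9d$ and $|u(z)|\le3d+|z|^2$. By Arzelà–Ascoli, $\mathcal C$ is a compact convex subset of $\mathcal H$, and convergence within it is locally uniform.

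Put $\beta=\min(\lambda,1)/3$, $\Lambda(u)=\log\mathbb E_\gamma e^{\beta u}$ and $\pi_u=e^{\beta u-\Lambda(u)}\gamma$. Dilating $\pi_u$ by $\sqrt{1-\beta}$ gives a member of $\mathcal P_{d,\kappa}$. Dilating a sampler only changes the thresholds in its tests. So it suffices to find a hard posterior among the $\pi_u$.

**Lemma 5.** *For $u\in\mathcal C$, we have $\beta^2\|u\|^4/(40d)\le\Lambda(u)\le\beta^2\|u\|^2$.*

*Proof.* Since $\Lambda(u)=\operatorname{KL}(\gamma\,\|\,\pi_u)$, the upper bound follows from (5).

For $0\le s\le1/2$, the map $z\mapsto z+s\nabla u(z)$ is a bi-Lipschitz bijection. A change of variables and Jensen's inequality give
$$\Lambda(u)\ge\mathbb E_\gamma\Big[\beta u(z+s\nabla u)-s\,z\cdot\nabla u-\tfrac{s^2}2|\nabla u|^2+\log\det(I+s\nabla^2u)\Big].$$
We have $u(z+s\nabla u)\ge u(z)+(s-s^2/2)|\nabla u|^2$ and $\log\det(I+s\nabla^2u)\ge s\Delta u-s^2d$. Also $\mathbb E_\gamma[z\cdot\nabla u]=\mathbb E_\gamma\Delta u$. Hence $\Lambda(u)\ge\beta s\|u\|^2-10s^2d$. Take $s=\beta\|u\|^2/(20d)$. ∎

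### B.3 An incompressible field with bounded curvature

Let $G$ be the centered Gaussian field on $\mathbb R^d$ with covariance $e^{-|y-y'|^2/2}$. For a fixed $\ell\ge1$ and a small absolute constant $a$, set
$$g(z)=\frac{a\sqrt d}{\ell}\,G\big(\sqrt{\ell/d}\;z\big).$$
Then $\mathbb E\|g\|^2=a^2d/\ell$. Let $u$ be the metric projection of $g$ onto $\mathcal C$ in $\mathcal H$.

**Lemma 6.** *If $a$ is a sufficiently small absolute constant, then $\mathbb E\|g-u\|^2=o(d)$.*

*Proof.* With independent standard Gaussian tensors $Z_n$, write
$$G(y)=e^{-|y|^2/2}\sum_{n\ge0}\langle Z_n,y^{\otimes n}\rangle/\sqrt{n!}.$$
Let $M_n=\sup_{|y|=1}|\langle Z_n,y^{\otimes n}\rangle|$. On the sphere, $|y^{\otimes n}-y'^{\otimes n}|\le\min(2,\sqrt n|y-y'|)$. Dudley's bound and Gaussian concentration give $\mathbb EM_n^2\le Cd\log(n+2)$.

Cauchy–Schwarz and the inequality $1-e^{-|y|^2/2}\le\min(|y|,|y|^2)$ give
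$$M:=\sup_{y\ne0}\frac{|G(y)-G(0)-\nabla G(0)\cdot y|}{|y|^2}\le M_0+M_1+\Big(\sum_{n\ge2}\frac{M_n^2}{n(n-1)}\Big)^{1/2}.$$
Thus $\mathbb EM\le C_1\sqrt d$ for an absolute $C_1\ge1$. The spectral measure of $G$ is $\gamma$, so each Gaussian variable in this supremum has variance at most $\mathbb E_{w\sim\gamma}(w\cdot y)^4/(4|y|^4)=3/4$. By concentration, $M\le2C_1\sqrt d$ with probability $1-o(1)$.

Take $a=1/(4C_1)$. Call $z$ *good* if $|z|\le\frac32\sqrt d$, $|\nabla g(z)|\le\frac12\sqrt d$, and
$$|g(y)-g(z)-\nabla g(z)\cdot(y-z)|\le\tfrac12|y-z|^2\quad\text{for all }y.$$
By stationarity, an independent $z\sim\gamma$ is good with probability $1-o(1)$.

For good $z,z'$, apply the upper bound at $z$ and the lower bound at $z'$ to the point $y=\frac12(z+z'+\nabla g(z')-\nabla g(z))$. This gives
$$g(z')\le g(z)+\tfrac12(\nabla g(z)+\nabla g(z'))\cdot(z'-z)+\tfrac14|z'-z|^2-\tfrac14|\nabla g(z')-\nabla g(z)|^2.$$
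Wells's extension theorem states that values and gradients satisfying this inequality on a set extend to a function on $\mathbb R^d$ with 1-Lipschitz gradient (Azagra et al., 2018, Theorem 3.4). After subtracting its mean, the extension from the good set lies in $\mathcal C$. If there are no good points, use the zero function. In either case,
$$\|g-u\|^2\le\int_{z\text{ not good}}\big(|\nabla g(z)|+2\sqrt d+|z|\big)^2d\gamma(z).$$
By Cauchy–Schwarz, the expectation is $o(d)$. ∎

**Lemma 7.** *Let $\ell=C_2k'$ for a sufficiently large absolute constant $C_2$. Uniformly over random variables $\theta$ taking at most $\exp(d^{k'})$ values,*
$$\mathbb E\big\|\mathbb E[g\mid\theta]\big\|^2\le\frac{a^4d}{80\ell^2}+o(d).$$

*Proof.* Let $\phi_w(z)=e^{iw\cdot z}$, and let $w,w'$ be independent with law $\mathcal N(0,(\ell/d)I)$. On the complexification of $\mathcal H$, the covariance operator of $g$ is $(a^2d/\ell^2)\,\mathbb E[\phi_w\otimes\phi_w^*]$. The Hermite generating function shows that the degree-$n$ parts of $\phi_w$ and $\phi_{w'}$ have inner product
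$$n\,e^{-(|w|^2+|w'|^2)/2}\,(w\cdot w')^n/n!.\tag{11}$$
Split $g=g_{\rm low}+g_{\rm high}$ orthogonally, with $g_{\rm low}=\Pi_{2k'}g$.

Since $|w|^2\to\ell$ in probability,
$$\mathbb E\|g_{\rm low}\|^2=\frac{a^2d}{\ell^2}\Big(\sum_{n\le2k'}n\,e^{-\ell}\frac{\ell^n}{n!}+o(1)\Big).$$
The sum is at most $2k'4^{k'}e^{-\ell/2}$, which is at most $a^2/80$ for a suitable absolute $C_2$. Conditional expectation cannot increase this second moment.

The sum of (11) over $n>2k'$ is at most $|w\cdot w'|^{2k'+1}$ in absolute value. Hence the covariance $\Sigma$ of $g_{\rm high}$ satisfies
$$\|\Sigma\|_{\rm op}\le\|\Sigma\|_{\rm HS}\le\frac{a^2d}{\ell^2}\big(\mathbb E|w\cdot w'|^{4k'+2}\big)^{1/2}=O(d^{1/2-k'}).$$
For any event $E$, Jensen's inequality and the Gaussian moment generating function give
$$\|\mathbb E[g_{\rm high}\mid E]\|^2\le2\|\Sigma\|_{\rm op}\log(1/\mathbb P(E)).$$
Averaging over the values of $\theta$ bounds the high-degree contribution by $2\|\Sigma\|_{\rm op}d^{k'}=O(\sqrt d)$. ∎

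### B.4 Completing the proof

Suppose $\inf_{q\in\mathcal Q}\operatorname{KL}(q\,\|\,\pi_u)<\Gamma$ for every $u\in\mathcal C$. For our random $u$, let $\theta$ be the first class from Lemma 4 that contains a $q$ with divergence below $\Gamma$. This choice is measurable, because each map $u\mapsto\operatorname{KL}(q\,\|\,\pi_u)$ is continuous or identically infinite. Fix a representative $q_\theta$ of each class, and put $\bar u=\mathbb E[u\mid\theta]\in\mathcal C$.

Let $\chi:\mathbb R^d\to[0,1]$ be 1-Lipschitz, equal to 1 for $|z|\le d$ and to 0 for $|z|\ge d+1$. Set $\psi=\beta\chi(\bar u-u)$. By convexity of the exponential,
$$\mathbb E_{\pi_u}e^\psi\le e^{-\Lambda(u)}\Big(e^{\Lambda(\bar u)}+\int_{|z|>d}e^{d+|z|^2/3}d\gamma\Big)\le2e^{\Lambda(\bar u)-\Lambda(u)}$$
for large $d$, since $\Lambda(\bar u)\ge0$.

The function $\psi$ is $O(d^2)$ times a test function. The inequality $\operatorname{KL}(q\,\|\,\pi_u)\ge\mathbb E_q\psi-\log\mathbb E_{\pi_u}e^\psi$ and Lemma 4 therefore give
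$$\Gamma\ge\mathbb E_{q_\theta}\psi+\Lambda(u)-\Lambda(\bar u)-O(1).$$
The first term has conditional mean zero given $\theta$. Take expectations and apply Lemma 5 and Jensen's inequality. By Lemma 6 we may replace $u$ by $g$, and $\bar u$ by $\mathbb E[g\mid\theta]$, at cost $o(d)$. Lemma 7 then yields
$$\Gamma\ge\frac{\beta^2a^4d}{40\ell^2}-\frac{\beta^2a^4d}{80\ell^2}-o(d).$$
Since $\ell\le10C_2k$, Theorem 2 follows. ∎

## Appendix C. Proof of Theorem 3

For fixed noise, both $X_J$ and $e$ are affine in $v$. Since $U$ is convex, (3) is concave.

We next bound the stochastic gradient, first for $e=0$. Let $B(\xi)^2$ be the sum of squares of the $m$ orthonormal Hermite polynomials of degree at most $k$. Let $S^2=h\sum_j|v_j|^2$. Hypercontractivity states that $\|P\|_{L^4}\le3^{k/2}\|P\|_{L^2}$ in degree at most $k$. It gives
$$\|B\|_{L^4}\le3^{k/2}\sqrt m,\qquad\|S\|_{L^4}\le3^{k/2}\|v\|.$$

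The derivative of the sampled cost in a direction $u\in\mathcal A_k$ is $h\sum_j(v_j+\nabla U(X_J))\cdot u_j$. Since $h\sum_j|u_j(\xi)|^2\le B^2\|u\|^2$, the stochastic gradient has norm at most $B(S+|\nabla U(X_J)|)$. Moreover,
$$|\nabla U(X_J)|\le\sqrt d+\lambda\Big(S+\Big|\sqrt h\sum_j\xi_j\Big|\Big).$$
On the ball $\|v\|\le R=\kappa\sqrt d$, the gradient therefore has root mean square at most $G=C3^k\kappa^2\sqrt{md}$. By Lemma 3, the same holds for the stochastic gradient of (3), after enlarging $C$ and taking $\omega,\sigma$ small enough.

For a concave objective with unbiased gradients satisfying this bound, projected ascent with step $R/(G\sqrt N)$ has an averaged iterate within $RG/\sqrt N$ of the maximum over the ball, in expectation (Nemirovski et al., 2009). The ball contains the drift $\hat v$ of Theorem 1. ∎

## Appendix D. Proof of Theorem 4

Both parts follow from a statement that turns a marginal approximation into a factorized auxiliary bound.

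**Proposition 8.** *Fix an integer $k\ge1$ and $\sigma,L,\delta>0$. Let $T:\mathbb R^b\to\mathbb R^d$ be $L$-Lipschitz, with $b\le Ld$ and $|\mathbb ET|\le L\sqrt d$. Let $P=\Pi_kT$, and let $\bar q$ be the law of $z=P(\eta)+\sigma\zeta$ for independent standard normal $\eta,\zeta$. Suppose that $\operatorname{Lip}(\nabla V)\le L$, $|\nabla V(0)|\le\sqrt d$ and $\operatorname{KL}(\bar q\,\|\,\pi)\le Ld$.*

*For $d\ge d_0(k,\sigma,L,\delta)$, there is a VGP with $c\le d$, $m\le d^{k+1}$ and a fully factorized Gaussian auxiliary model, whose gap is at most $\operatorname{KL}(\bar q\,\|\,\pi)+6\delta d$.*

*Proof.* All asymptotic estimates depend only on $k,\sigma,L,\delta$. Let $\varphi$ be the density of $\mathcal N(0,\sigma^2I)$. Define the information density and the mutual information by
$$\iota=\log\varphi(\sigma\zeta)-\log\bar q(z),\qquad\mathcal I=\mathbb E\iota\le\frac{\mathbb E|P-\mathbb EP|^2}{2\sigma^2}\le\frac{L^2d}{2\sigma^2}.$$

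**Step 1: the information density concentrates.** Let $\mathsf S$ be the Gaussian noise operator that multiplies degree $j$ by $2^{-j}$. It is an averaging operator. Given $\delta'>0$, the Weierstrass theorem provides a polynomial $Q$ with $|Q(2^{-j})-\mathbf 1_{j<k}|\le\delta'$ for all $j\ge0$.

The matrix field $Q(\mathsf S)DT$ has operator norm bounded independently of $d$. It differs from $DP=\Pi_{k-1}DT$ by at most $\delta'L\sqrt d$ in $L^2$. As $\delta'$ is arbitrary, $\mathbb E\|DP\|_{\rm op}^2=o(d)$.

Since $\nabla\log\bar q(z)=-\mathbb E[\zeta\mid z]/\sigma$, the Fisher information of $\bar q$ is at most $d/\sigma^2$. The Gaussian $L^1$ Poincaré inequality now gives
$$\mathbb E|\log\bar q(z)-\mathbb E\log\bar q(z)|\le C\big(\mathbb E\|DP\|_{\rm op}^2+\sigma^2\big)^{1/2}\sqrt d/\sigma=o(d).$$
The term $\log\varphi(\sigma\zeta)$ has variance $d/2$. Hence $\mathbb E|\iota-\mathcal I|=o(d)$.

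**Step 2: a random code.** Put $c=\lfloor d/\sqrt{\log d}\rfloor$. For a map $\mu$ and an auxiliary density $r(\xi\mid z)$, the model $z=\mu(\xi)+\sigma\zeta$ has gap
$$\mathcal G(\mu,r)=\mathbb E\Big[\log\varphi(\sigma\zeta)-\log\pi(z)-\log\frac{r(\xi\mid z)}{\gamma_c(\xi)}\Big]\ge0.\tag{12}$$

Suppose first that $\mathcal I<5\delta d$. Take $r=\gamma_c$ and the constant map $\mu\equiv P(\eta)$. The average of $\mathcal G$ over $\eta$ is $\operatorname{KL}(\bar q\,\|\,\pi)+\mathcal I$, so we fix an $\eta$ that does at least this well. A constant is a limit of single exponentials, and we go directly to Step 5.

Otherwise, define $B$ by $c\log B=\mathcal I-4\delta d$. Then $e^{\delta\sqrt{\log d}}\le B\le d^{o(1)}$. Let $n=\lceil d\log^4d\rceil$. Draw independent $w_l\sim\mathcal N(0,(B^2/c)I_c)$ and $A_l,A_l'\sim\gamma_b$, and set
$$\eta(\xi)=\frac1{\sqrt n}\sum_{l\le n}\big(A_l\cos(w_l\cdot\xi)+A_l'\sin(w_l\cdot\xi)\big),\qquad\mu=P\circ\eta.$$

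Let $\xi_0\sim\gamma_c$, $\eta_0=\eta(\xi_0)$ and $z=\mu(\xi_0)+\sigma\zeta$. The variables $w,\xi_0,\eta_0,\zeta$ are independent, and $\eta_0\sim\gamma_b$. Given $w$ and $\xi_0$, the vectors $\eta(\xi)$ and $\eta_0$ are standard normal with correlation
$$\rho=\frac1n\sum_l\cos(w_l\cdot(\xi-\xi_0)).$$

**Step 3: decoding.** Put $\alpha=(\log d)/B$ and $\varphi_0=\varphi(\sigma\zeta)$. Given the code, the conditional law of the input given $z$ is proportional to $\varphi(z-\mu(\xi))\gamma_c(\xi)$. We claim that, with probability $1-o(1)$,
$$\int\varphi(z-\mu(\xi))\,d\gamma_c\ge\varphi_0e^{-\mathcal I+3\delta d},\tag{13}$$
$$\int_{|\xi-\xi_0|\ge\alpha\sqrt c/2}|\xi-\xi_0|^2\varphi(z-\mu(\xi))\,d\gamma_c\le\varphi_0e^{-\mathcal I+2\delta d}.\tag{14}$$

For (13), apply Jensen's inequality with the trial law $\mathcal N(\xi_0,(B\log d)^{-2}I)$. Its divergence from $\gamma_c$ is at most $c\log B+o(d)$ with probability $1-o(1)$. For $\xi$ drawn from this law, $\mathbb E(1-\rho)\le1/(2\log^2d)$. By (4),
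$$\mathbb E|\mu(\xi)-\mu(\xi_0)|^2=2\sum_j\mathbb E(1-\rho^j)\,\mathbb E|P_j|^2\le2L^2d\,\mathbb E(1-\rho)=o(d).$$
So the trial average of $\log\varphi(z-\mu(\xi))$ differs from $\log\varphi_0$ by $o(d)$ in $L^1$. This proves (13).

For (14), condition on $(\xi_0,\eta_0,\zeta)$. We may assume that $|\xi_0|^2\le2c$, $|\eta_0|^2\le2Ld$, $|\zeta|^2\le2d$ and, by Step 1, $\iota\ge\mathcal I-\delta d$. Fix $\xi$ in the domain of integration. Then $0\le\mathbb E\rho\le e^{-(\log d)^2/8}$. By Hoeffding's inequality and a Gaussian tail bound,
$$|\rho|\le(\log d)^{-3/2}\quad\text{and}\quad|\eta(\xi)|^2\le d\log d,$$
except with probability $e^{-\Omega(d\log d)}$.

Given $\rho$, the density of $\eta(\xi)$ relative to $\gamma_b$ at a point $y$ is
$$(1-\rho^2)^{-b/2}\exp\frac{2\rho\,y\cdot\eta_0-\rho^2(|y|^2+|\eta_0|^2)}{2(1-\rho^2)}.$$
Under the two bounds above, this is at most $e^{o(d)}$. Since $\sup\varphi=e^{O(d)}$,
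$$\mathbb E[\varphi(z-\mu(\xi))\mid\xi_0,\eta_0,\zeta]\le e^{o(d)}\bar q(z)+e^{-\Omega(d\log d)}\le\varphi_0e^{-\mathcal I+\delta d+o(d)}.$$
Integrating over $\xi$ and applying Markov's inequality proves (14).

For a given code, call $z$ *decodable* if some $\hat\xi$ with $|\hat\xi|\le d$ satisfies $\mathbb E[|\xi-\hat\xi|^2\mid z]\le c\alpha^2$. We may take $\hat\xi(z)$ to be the projection of the conditional mean onto that ball. Under (13) and (14), the point $\xi_0$ is a witness, because its conditional squared error is at most $c\alpha^2/4+e^{-\delta d}$. So $z$ is decodable with probability $1-o(1)$.

Let $r(\cdot\mid z)=\mathcal N(\hat\xi(z),\alpha^2I)$ for decodable $z$, and let $r(\cdot\mid z)=\gamma_c$ otherwise. Averaging over the code,
$$\mathbb E\log\frac r{\gamma_c}\ge(1-o(1))\,c\Big(\log\frac1\alpha-\frac12\Big)=\mathcal I-4\delta d-o(d).$$
The first two terms of (12) average to $\operatorname{KL}(\bar q\,\|\,\pi)+\mathcal I$.

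With probability $1-o(1)$, all $|w_l|\le2B$ and all $|A_l|,|A_l'|\le d$. Since $\mathcal G$ is nonnegative with mean $O(d)$, some code obeying these bounds has
$$\mathcal G(\mu,r)\le\operatorname{KL}(\bar q\,\|\,\pi)+4\delta d+o(d).$$
Fix this code and this $r$.

**Step 4: real exponentials.** The map $\mu$ is a trigonometric polynomial with at most $(2n+1)^k$ frequencies $w$. Each has $|w|\le2kB$, and the coefficients are $d^{O(1)}$. Replace each sine and cosine by its Taylor polynomial in $w\cdot\xi$ of degree less than $N=\lceil\sqrt d\rceil$. The total $L^2$ error is at most
$$d^{O(1)}\big(CkB/\sqrt N\big)^N\le e^{-\sqrt d}.$$

A polynomial of degree less than $N$ in $y=w\cdot\xi$ is an $L^2$ limit of combinations of $e^{jty}$, $0\le j<N$, as $t\to0$. So $\mu$ is within $2e^{-\sqrt d}$ of a sum
$$\tilde\mu(\xi)=\sum_{i\le m}\tilde A_ie^{\tilde w_i\cdot\xi},\qquad m\le N(2n+1)^k\le d^{k+1}.$$
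After a small perturbation, the $\tilde w_i$ are distinct and nonzero.

This replacement changes $\mathcal G$ by $o(1)$. For the term $\log\pi$, use the Lipschitz bound on $\nabla V$. For the auxiliary term, note that $|\log(r/\gamma_c)|\le d^{O(1)}(1+|\xi|^2)$, while the two laws of $z$ given $\xi$ differ by at most $|\mu(\xi)-\tilde\mu(\xi)|/\sigma$ in total variation.

**Step 5: realization as a VGP.** Now hold $d$ and $\tilde\mu$ fixed. Use kernel variance $\sigma^2$, equal weights $\omega$, and inputs $s_i=\tilde w_i/\omega$. The function $e^{-\omega|\xi|^2/2}\tilde\mu(\xi)$ lies in the span of the $K(\cdot,s_i)$. Taking its values as targets makes it the conditional mean.

Put $\tau=\omega$ and $r(\xi,f\mid z)=r(\xi\mid z)\,\mathcal N(f;z,\tau I)$. This is a fully factorized Gaussian, and its second factor cancels $q(z\mid f)$. Therefore
$$\operatorname{gap}=\mathbb E\Big[-\frac d2\log(2\pi e\,\nu(\xi))-\log p(z\mid x)-\log\frac{r(\xi\mid z)}{\gamma_c(\xi)}\Big].$$
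As $\omega\to0$, we have $K_{ss}\to\sigma^2I$, and $\nu\to\sigma^2$ uniformly on $|\xi|\le\omega^{-1/2}$. The last two terms converge to those of $\mathcal G(\tilde\mu,r)$ by dominated convergence.

For the first term we use
$$\nu(\xi)\ge C^{-1}\prod_i\min(1,\omega|\xi-s_i|^2),\tag{15}$$
where $C$ does not depend on $\omega$ or $\xi$. To prove this, rescale to $\omega=1$ and translate $\xi$ to $0$. We may assume that no $s_i$ is zero. Any $\psi$ in the reproducing kernel Hilbert space that vanishes at all inputs satisfies $\nu(0)\ge\psi(0)^2/\|\psi\|^2$. Take
$$\psi(y)=e^{-|y|^2/2}\prod_i\big(1-y\cdot s_i/|s_i|^2\big).$$
Polynomials of degree at most $m$ times $e^{-|y|^2/2}$ form a finite-dimensional subspace of that Hilbert space. Hence $\|\psi\|\le C\prod_i\max(1,1/|s_i|)$, which proves (15).

By (15), $\|\log(\sigma^2/\nu)\|_{L^2(\gamma_c)}=O(\log(1/\omega))$. The event $|\xi|>\omega^{-1/2}$ has probability at most $c\omega$, so its contribution vanishes by Cauchy–Schwarz. Thus the gap converges to $\mathcal G(\tilde\mu,r)$, proving the proposition. ∎

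**Proof of Theorem 4(a).** Take $T=Y_J$ from Appendix A and $\sigma^2=h$. By Lemma 2, $T$ is 1-Lipschitz, and (7) gives $|\mathbb ET|\le\kappa\sqrt d$. Also $\Pi_kT=P_{\hat v}$. Equation (3) with $e=0$, together with (10), gives
$$\operatorname{KL}(\bar q\,\|\,\pi)\le F(\hat v)+\log p(x)\le23.5\,\lambda^2d/k^2.$$
Apply Proposition 8 with $\delta=\lambda^2/(4k^2)$. ∎

**Proof of Theorem 4(b).** Consider the chain $Z_j=Z_{j-1}-h\nabla V(Z_{j-1})+\sqrt{2h}\,\zeta_j$ with $Z_0\sim\gamma_d$. Under our assumptions, Theorem 1 of Vempala and Wibisono (2019) states that for $h\le1/(4\kappa^2)$,
$$\operatorname{KL}(Z_J\,\|\,\pi)\le e^{-hJ}\operatorname{KL}(Z_0\,\|\,\pi)+8h\kappa^2d.$$
The log-Sobolev inequality bounds the initial divergence by $(\kappa+2)^2d/2$. Choose $h$ and $J\ge1$, depending only on $(\kappa,\varepsilon)$, so that the right side is at most $\varepsilon d/3$.

Write $Z_J=T(\eta)+\sigma\zeta_J$, where $\sigma^2=2h$ and $\eta$ collects $Z_0$ and the earlier noise. The map $T$ satisfies the Lipschitz, dimension and mean conditions of Proposition 8 for some $L=L(\kappa,\varepsilon)$. Let $z=\Pi_kT(\eta)+\sigma\zeta_J$, with law $\bar q$. By (4), $\mathbb E|z-Z_J|^2\le L^2d/k$. Hence $|\mathbb EV(z)-\mathbb EV(Z_J)|=O(d/\sqrt k)$.

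The Gaussian mixture $\bar q$ satisfies $-\nabla^2\log\bar q\preceq I/\sigma^2$ and has Fisher information at most $d/\sigma^2$. Writing $\mathsf H$ for differential entropy, a Taylor expansion at $z$ gives
$$\mathsf H(Z_J)\le-\mathbb E\log\bar q(Z_J)\le\mathsf H(z)+O(d/\sqrt k).$$
Therefore $\operatorname{KL}(\bar q\,\|\,\pi)\le\varepsilon d/3+O(d/\sqrt k)$, with a constant depending only on $(\kappa,\varepsilon)$. Choose $k$ so that this is at most $2\varepsilon d/3$, and apply Proposition 8 with $\delta=\varepsilon/18$. ∎
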